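\documentclass[12pt]{article}
\usepackage{amssymb,amsmath,amsthm}
\usepackage[margin=1in]{geometry}

\newtheorem{theorem}{Theorem}
\newtheorem{assumption}{Assumption}
\newtheorem{lemma}{Lemma}
\numberwithin{equation}{section}
\newcommand{\U}{\mathcal{U}_N}
\newcommand{\Pn}{\mathbb{P}_n}

\begin{document}

\title{\Large Sharp First-Stage Conditions for Two-Stage\\ Maximum Score Estimation}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
This paper determines how accurate the first stage must be for the two-stage maximum score estimator of Chen, Lee and Sung to share the limiting distribution of its infeasible counterpart. Their theorem requires a first-stage error of order $o_p(N^{-1/3})$ in a H\"older norm. We derive an expansion of the estimator under mean square consistency, with no bound on the complexity of the first stage. When the root mean square error is $o_p(N^{-1/6})$, the oracle property holds if and only if an explicit weighted average of the errors is $o_p(N^{-1/3})$. For series estimates of expectations with $q$ arguments and $s$ derivatives, the requirement falls from $s>4q$ to $s>q/2$, and to $s>q/4$ when the weights are as smooth as the expectations. The last threshold is sharp. Below it no estimator attains the cube root rate uniformly, and the two-stage estimator is minimax up to a logarithmic factor. The paper also shows that the feasible and infeasible estimators can have the same limiting distribution and yet be asymptotically independent.
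\end{abstract}

\section{Introduction}

This paper studies estimation of preferences in a binary choice model whose regressors include the agent's expectations of outcomes. Ahn and Manski (1993) estimated those expectations nonparametrically and inserted them in a parametric likelihood. Chen, Lee and Sung (2013), henceforth CLS, replaced the likelihood with the maximum score criterion of Manski (1975, 1985), so that only the conditional median of the preference shock is restricted. Their main theorem is an oracle property: the two-stage estimator has the limiting distribution that Kim and Pollard (1990) obtained for known regressors.

That theorem asks a great deal of the first stage. With $N$ observations and $q$ conditioning variables, the error must be $o_p(N^{-1/3})$ in a H\"older norm of order $\alpha>q$. If the expectations have $s$ derivatives, the best rate in this norm is $N^{-(s-\alpha)/(2s+q)}$ up to logarithms (Stone (1982)), so one needs $s>4q$. Even a rate of $o_p(N^{-1/3})$ in mean square needs $s>q$. On the evidence of their simulations, CLS suggested that their theorem might not be sharp.

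We obtain three results for the same second-stage estimator. They are described here for the case, considered by CLS, of two derivatives in the normalized regressor. First, a root mean square error of $o_p(N^{-1/6})$ yields the oracle property exactly when one weighted average of the errors is $o_p(N^{-1/3})$. Second, series regression meets this condition if $s>q/2$, and if $s>q/4$ when the weights have $s$ derivatives. With smooth weights, any cross-fitted learner with error $o_p(N^{-1/6})$ also meets it after one least squares adjustment. Third, when $s<q/4$ no procedure attains the cube root rate uniformly, even with smooth weights. The first stage may use the same sample as the second, provided that it does not use the normalized regressor and that this regressor has a smooth density given the first-stage data.

The paper also relates to the literature on non-smooth M-estimation with nuisance parameters. Seo and Otsu (2018) established cube root limits for local M-estimators whose nuisance parameter converges faster than the parameter of interest. Delsol and Van Keilegom (2020) gave high-level conditions for infinite-dimensional nuisance parameters. In their worked example, as in Gao and Xu (2022), the criterion is smooth in the nuisance function. Lee et al.\ (2021) found a phase transition caused by estimated factors in threshold regression. To our knowledge, the oracle property of maximum score has not been established for a generated regressor that converges more slowly than $N^{-1/3}$.

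The usual proof shows that the feasible and infeasible criteria are close, and this is false in the range we consider. The two estimators are determined by different observations and can be asymptotically independent. We instead condition on everything used by the first stage, and obtain the Gaussian limit process from the remaining randomness of the normalized regressor. This conditioning, and the construction behind the lower bound, are the new parts of the argument.

Several other ingredients are borrowed. The local analysis follows Kim and Pollard (1990), and conditioning on an earlier stage appears in the multistage designs of Mallik et al.\ (2014). The product form of the bias of series estimators is from Newey (1994); see also Newey and Robins (2018) and, for the bias due to many series terms, Cattaneo et al.\ (2019). The adjustment of a learner follows the ideas of van der Laan and Rubin (2006) and Chernozhukov et al.\ (2018). The lower bound compares two mixtures, as in Lepski et al.\ (1999) and Robins et al.\ (2009).

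Section 2 describes the model and the estimator. Section 3 gives the expansion and the asymptotic distribution. Section 4 applies them to particular first stages, Section 5 states the lower bound, and Section 6 concludes. All theorems are proved in the Appendices.

\section{The Binary Choice Model and the Two-Stage Estimator}

An agent chooses $d\in\{0,1\}$ before an outcome $y\in R^p$ is realized. Her expectations depend on $x\in R^q$ and are fulfilled. Put $G_j(x)\equiv E(y|x,d=j)$ and $G\equiv G_1-G_0$. With covariates $z\in R^k$ and an unobserved shock $\varepsilon$, the choice is
\begin{equation}
d=1\{z'\beta_1+G(x)'\beta_2>\varepsilon\}. \label{model}
\end{equation}
Write $z=(z_1,\widetilde z)$, $w\equiv(\widetilde z,G(x))$ and $\beta=(\beta_1,\beta_2)=(\beta_{1,1},\theta_0)$, so that the index is $\beta_{1,1}z_1+w'\theta_0$. Scale is fixed by $|\beta_{1,1}|=1$. Changing the sign of $z_1$ if necessary, we take $\beta_{1,1}=1$. The estimator does not use this information.

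The data $(z_i,x_i,d_i,y_i)$, $i\le N$, are i.i.d. Let $\widehat G_i$ estimate $G(x_i)$, let $\widehat w_i\equiv(\widetilde z_i,\widehat G_i)$, and let $\tau_i\equiv1\{x_i\in\mathcal X\}$ for a fixed trimming set $\mathcal X$. For $b=(b_{1,1},\theta)$, the score is
\begin{equation}
S_N(b)\equiv\frac1N\sum_{i=1}^N\tau_i(2d_i-1)1\{b_{1,1}z_{1i}+\widehat w_i'\theta>0\}. \label{score}
\end{equation}
The two-stage estimator $\widehat\beta=(\widehat\beta_{1,1},\widehat\theta)$ is any measurable maximizer of $S_N$ over $\Theta=\{-1,1\}\times\Upsilon$. The infeasible estimator $\widehat\theta_G$ is obtained by taking $\widehat G_i=G(x_i)$. We say that the \emph{oracle property} holds if $N^{1/3}(\widehat\theta-\theta_0)$ and $N^{1/3}(\widehat\theta_G-\theta_0)$ have the same limiting distribution.

\section{Rate of Convergence and Asymptotic Distribution of $\widehat\beta$}

Let $U$ be a vector of observed variables that includes $(\widetilde z,x)$. The two cases of interest are
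\[
\text{(I)}\quad U=(\widetilde z,x,d,y),\qquad\qquad\text{(II)}\quad U=(\widetilde z,x).
\]
Case (I) serves for a first stage computed from the same sample, and case (II) for one computed from a separate sample. Define $f_j$ by $P(z_1\in A,d=j|U)=\int_Af_j(v|U)dv$. With a dot denoting differentiation in $v$, put
\[
g\equiv f_1+f_0,\qquad\rho\equiv f_1-f_0,\qquad\kappa\equiv\dot\rho(-w'\theta_0|U),\qquad V\equiv E[\tau\kappa ww'].
\]
The matrix $V$ does not depend on the choice of $U$. Norms of vectors are Euclidean, and norms of matrices are operator norms.

\begin{assumption}\label{a1}
For some $B\ge1$ and $r\in(1,2]$:
\begin{itemize}
\item[\textbf{C1}.] $\Upsilon\subset R^{k+p-1}$ is compact and contains the closed ball of radius $1/B$ about $\theta_0$.
\item[\textbf{C2}.] $\mathrm{Med}(\varepsilon|z,x)=0$ and $\tau\|w\|\le B$ almost surely.
\item[\textbf{C3}.] Almost surely on $\{\tau=1\}$, the functions $f_0(\cdot|U)$ and $f_1(\cdot|U)$ exist and satisfy $f_j\le B$, $|\dot f_j|\le B$ and $|\dot f_j(v|U)-\dot f_j(\bar v|U)|\le B|v-\bar v|^{r-1}$ for all $v,\bar v$.
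\item[\textbf{C4}.] The smallest eigenvalue of $V$ is at least $1/B$.
\end{itemize}
\end{assumption}

In case (II), the conditions of CLS imply Assumption \ref{a1} with $r=2$. Indeed $f_j$ is then the product of the conditional density of $z_1$ and $P(d=j|z,x)$, both of which have two bounded derivatives under their conditions, and $V$ is twice their matrix of the same name.

In case (I), C3 is an additional restriction. It follows from its case (II) version if $y$ is independent of $z_1$ given $(\widetilde z,x,d)$ and both probabilities $P(d=j|\widetilde z,x)$ are bounded away from zero. This is because then
\[
f_j(v|U)=1\{d=j\}f_j(v|\widetilde z,x)/P(d=j|\widetilde z,x).
\]
Such independence holds when the distribution of the outcome depends only on $x$ and the action.

Denote the first-stage errors and their root mean square by
\[
\delta_i\equiv\widehat G_i-G(x_i),\qquad e_N\equiv\Big(\frac1N\sum_{i=1}^N\tau_i\|\delta_i\|^2\Big)^{1/2}.
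\]

\begin{assumption}\label{a2}
The first stage satisfies:
\begin{itemize}
\item[\textbf{C5}.] $\widehat G_1,\dots,\widehat G_N$ are measurable with respect to $\U\equiv\sigma(U_1,\dots,U_N,\zeta_N)$, where $\zeta_N$ is a random element independent of the sample.
\item[\textbf{C6}.] $e_N=O_p(\varepsilon_N)$ for a non-stochastic sequence $\varepsilon_N\to0$.
\end{itemize}
\end{assumption}

In case (I), C5 admits every regression of $y$ on $(x,d)$, with any tuning based on those variables. The fitted function need not be continuous or bounded, and it need not lie in a class of controlled entropy.

Let $\Pi$ be the matrix that embeds $R^p$ as the last $p$ coordinates of $R^{k+p-1}$, so that $\widehat w_i=w_i+\Pi\delta_i$. The leading effect of the first stage is
\begin{equation}
D_N\equiv\frac1N\sum_{i=1}^NA_i\delta_i,\qquad A_i\equiv\tau_i\big[\rho(-w_i'\theta_0|U_i)\Pi-\kappa_iw_i\beta_2'\big]. \label{DN}
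\end{equation}

\begin{theorem}[Rate of Convergence]\label{t1}
Under Assumptions \ref{a1} and \ref{a2}, $P(\widehat\beta_{1,1}=\beta_{1,1})\to1$ and
\begin{equation}
\widehat\theta-\theta_0=N^{-1/3}\xi_N+V^{-1}D_N+O_p(N^{-1/2}+\varepsilon_N^r), \label{expansion}
\end{equation}
where $\xi_N$, defined in \eqref{xiN}, is $O_p(1)$. These statements also hold along any sequence of distributions that satisfy the assumptions with the same $B$, $r$ and $\Upsilon$.
\end{theorem}

To describe the limit, let $\Sigma(h)\equiv E[\tau g(-w'\theta_0|U)|w'h|]$. Let $W$ be a centered Gaussian process with continuous paths, $W(0)=0$ and $E[W(h)-W(\bar h)]^2=\Sigma(h-\bar h)$. The Kim--Pollard limit is
\[
\xi\equiv\arg\max_h Z(h),\qquad Z(h)\equiv W(h)-h'Vh/2 .
\]

\begin{theorem}[Asymptotic Distribution]\label{t2}
Let Assumptions \ref{a1} and \ref{a2} hold.
\begin{itemize}
\item[(a)] The conditional distribution of $\xi_N$ given $\U$ converges weakly, in probability, to the distribution of $\xi$.
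\item[(b)] Suppose $\varepsilon_N=o(N^{-1/(3r)})$. Then the oracle property holds if and only if $D_N=o_p(N^{-1/3})$.
\item[(c)] Suppose $\varepsilon_N=o(N^{-1/(3r)})$, $D_N=o_p(N^{-1/3})$ and, for every $C>0$,
\begin{equation}
\frac1N\sum_{i=1}^N\tau_i1\{|\beta_2'\delta_i|\le CN^{-1/3}\}\overset{p}{\longrightarrow}0. \label{far}
\end{equation}
Then $N^{1/3}(\widehat\theta-\theta_0)$ and $N^{1/3}(\widehat\theta_G-\theta_0)$ converge jointly to two independent copies of $\xi$.
\end{itemize}
\end{theorem}

By part (a), a consistent first stage changes only the centering of the estimator, however slowly it converges. Since the $A_i$ are bounded, part (b) shows that $e_N=o_p(N^{-1/3})$ is sufficient by itself. This covers the second-order kernel estimates whose good performance in simulations CLS left unexplained. The larger gain comes from cancellation in the average $D_N$, which can be of the order of $e_N^2$.

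\section{Applications to Series and Machine Learning First Stages}

Let $\mathcal X=[0,1]^q$. For $s>0$, let $C_B^s$ be the class of functions on $\mathcal X$ whose derivatives up to order $\lceil s\rceil-1$ are bounded by $B$, those of the highest order being H\"older continuous with exponent $s-\lceil s\rceil+1$ and constant $B$. Define
\[
\pi_j(x)\equiv P(d=j|x),\qquad\alpha_j(x)\equiv E[\kappa w|x]/\pi_j(x).
\]
We call $\alpha_0$ and $\alpha_1$ the weights.

\begin{assumption}\label{a3}
On $\mathcal X$, for $j\in\{0,1\}$:
\begin{itemize}
\item[\textbf{C7}.] $x$ has a density with values in $[1/B,B]$, $\pi_j\ge1/B$, and $E[\|y\|^2|x,d]\le B$.
\item[\textbf{C8}.] Either $t=0$, or $t>0$ and the components of $\alpha_j$ belong to $C_B^t$.
\item[\textbf{C9}.] The components of $G_j$ belong to $C_B^s$.
\end{itemize}
\end{assumption}

When $t=0$, condition C8 is vacuous, and the heteroskedasticity may be arbitrarily rough in $x$.

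Divide $\mathcal X$ into $K$ congruent cubes. Let $\mathcal S_K$ consist of the functions that are polynomials of degree at most $\ell$ on each cube, for a fixed $\ell\ge\max\{s,t\}$. The \emph{series first stage} estimates $G_j$ by least squares regression of $y$ on $\mathcal S_K$ among observations with $\tau=1$ and $d=j$, and takes the difference of the two fits. A singular regression is assigned the fit zero. In case (I) the regressions use the original $n=N$ observations. In case (II) they use an independent sample of size $n\le N$ from the same population.

In case (I) we also consider an \emph{adjusted learner}. Split the sample into a fixed number of folds of nearly equal size. Let $\check G_{j,i}$ be the prediction at $x_i$ of any estimator of $G_j$ computed from the values of $(x,d,y)$ outside the fold of $i$. Run the series regression with $y_i-\check G_{j,i}$ in place of $y_i$, and add the fitted value at $x_i$ to $\check G_{j,i}$. Then $\widehat G_i$ is the difference of the results for $j=1$ and $j=0$.

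\begin{theorem}[Oracle Property]\label{t3}
Let Assumption \ref{a1}, C7 and C8 hold, with $K\to\infty$ and $K\log n/n\to0$.
\begin{itemize}
\item[(a)] Under C9, the series first stage satisfies Assumption \ref{a2}. With $\nu\equiv\min\{rs,s+t\}$,
\[
\widehat\theta-\theta_0=N^{-1/3}\xi_N+O_p\big(n^{-1/2}+(K/n)^{r/2}+K^{-\nu/q}\big),
\]
uniformly over distributions satisfying the conditions with the same constants. If $n\ge N/\log N$ and $K\asymp n^{rq/(rq+2\nu)}$, the oracle property holds whenever $\nu>rq/(3r-2)$.
\item[(b)] Suppose that each of the fold-specific learners has $L_2(\mathcal X)$ error $O_p(\bar\varepsilon_N)$, where $\bar\varepsilon_N\to0$. Then the adjusted learner satisfies Assumption \ref{a2}, and
\[
\widehat\theta-\theta_0=N^{-1/3}\xi_N+O_p\big(N^{-1/2}+(K/N)^{r/2}+\bar\varepsilon_N^{\,r}+\bar\varepsilon_NK^{-t/q}\big).
\]
In particular, the oracle property holds if $r=2$, $t>q/4$, $K\asymp N^{q/(2t+q)}$ and $\bar\varepsilon_N=o(N^{-1/6})$.
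\end{itemize}
\end{theorem}

For $r=2$, the condition in part (a) reads
\[
s>q/4\quad\text{and}\quad s+t>q/2 .
\]
Thus $s>q/2$ suffices with no smoothness of the weights. If $t=s$, then $s>q/4$ suffices, and the prescribed $K$ is the order that minimizes mean square error. Since $n=\lceil N/\log N\rceil$ is allowed, the separate sample in case (II) can be a vanishing fraction of the data. The same thresholds are therefore available without any assumption on the dependence between $y$ and $z_1$.

Series estimates also illustrate Theorem \ref{t2}(c). In case (I), suppose that $\beta_2'y$ is normal given $(x,d)$, with variance bounded away from zero. Each fitted value is a linear combination of the outcomes in one cube, with coefficients that sum to one. With probability tending to one, every cube contains $O(N/K)$ observations. Given all the $(x_l,d_l)$, the error $\beta_2'\delta_i$ is then normal with variance at least a constant times $K/N$. Hence \eqref{far} holds if $K/N^{1/3}\to\infty$. For $r=2$ and $t=s\in(q/4,q)$, the feasible and infeasible estimators are therefore asymptotically independent and identically distributed.

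\section{A Lower Bound for All Estimators}

Take $\Upsilon=[-2,2]^{k+p-1}$. Let $\mathcal P$ be the set of distributions generated by \eqref{model} that satisfy Assumption \ref{a1} in case (I) and Assumption \ref{a3} with $t=s$. Write $\beta_{2,1}$ for the coefficient of the first component of $G$.

\begin{theorem}[Lower Bound]\label{t4}
Fix $r\in(1,2]$, $s>0$ and the dimensions $k,p,q\ge1$. For all sufficiently large $B$ there is $c>0$ such that
\[
\liminf_{N\to\infty}\ \inf_{T_N}\ \sup_{P\in\mathcal P}P\Big(|T_N-\beta_{2,1}|\ge cN^{-rs/(2s+q)}(\log N)^{-r}\Big)\ge\frac12,
\]
where the infimum is over all estimators.
\end{theorem}

Uniformly on $\mathcal P$, Theorem \ref{t3}(a) gives
\[
\|\widehat\beta-\beta\|=O_p\big(N^{-1/3}+N^{-rs/(2s+q)}\big).
\]
Consequently, \emph{the cube root rate is attainable uniformly on $\mathcal P$ if and only if $s\ge q/(3r-2)$}. Above this threshold the two-stage estimator has the oracle property. Below it the estimator is minimax up to the factor $(\log N)^r$.

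At the threshold, the first-stage rate $N^{-s/(2s+q)}$ equals $N^{-1/(3r)}$, the rate in Theorem \ref{t2}(b). For $r=2$ these values are $s=q/4$ and $N^{-1/6}$. Neither smoothing the score nor correcting its bias can lower them.

\section{Conclusions}

This paper has shown that the first-stage accuracy relevant to two-stage maximum score estimation is $N^{-1/6}$ in mean square when the model has two derivatives in the normalized regressor. It has characterized the oracle property at that accuracy, verified the characterization for series estimators and adjusted learners, and shown that the resulting smoothness threshold cannot be improved in the minimax sense.

Some questions remain open. For $r=2$ and rough weights, we do not know whether another estimator attains the cube root rate when $q/4\le s<q/2-t$. At the threshold itself we obtain the rate but not the oracle distribution. Below it, a logarithmic factor separates our upper and lower bounds.

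\appendix

\section{Proof of the Rate of Convergence}

The symbol $\lesssim$ denotes inequality up to a constant that depends only on the fixed constants, sets and dimensions in the assumptions. Write $v_i\equiv-w_i'\theta_0$, $\rho_i\equiv\rho(\cdot|U_i)$ and $g_i\equiv g(\cdot|U_i)$. Define
\[
S(b)\equiv E\big[\tau(2d-1)1\{b_{1,1}z_1+w'\theta>0\}\big],\qquad M_N(b)\equiv E[S_N(b)|\U].
\]
A criterion evaluated at $\theta$ means its value at $b=(1,\theta)$. By C5, conditionally on $\U$ the vectors $\widehat w_i$ are constants, and the pairs $(z_{1i},d_i)$ are independent with densities $f_j(v|U_i)$. Three lemmas precede the proof of Theorem \ref{t1}.

\begin{lemma}\label{l1}
Under Assumption \ref{a1}, $E[\tau\rho(-w'\theta_0|U)|\widetilde z,x]=0$, and $S(\beta)-S(b)\gtrsim\min\{\|b-\beta\|^2,1\}$ for $b\in\Theta$.
\end{lemma}

\begin{proof}
Work on $\{\tau=1\}$. Put $v_0=-w'\theta_0$ and $\bar\rho(v)=E[\rho(v|U)|\widetilde z,x]$. This function inherits the smoothness in C3, and its derivative at $v_0$ is $\bar\kappa=E[\kappa|\widetilde z,x]$. It is a version of $2P(d=1|z,x)-1$ times the conditional density of $z_1$. By C2 and continuity, $(v-v_0)\bar\rho(v)\ge0$ for all $v$. Hence $\bar\rho(v_0)=0$.

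Let $L(a)=\int_0^a\bar\rho(v_0+u)du$. Then $L$ is nonnegative and does not decrease as $a$ moves away from zero. Also $|L(a)-\bar\kappa a^2/2|\lesssim|a|^{r+1}$. For $b=(1,\theta)$,
\[
S(\beta)-S(b)=E\big[\tau L(-w'(\theta-\theta_0))\big].
\]
By C4 this is at least $\|\theta-\theta_0\|^2/(4B)$ on a fixed ball about $\theta_0$, and it is nondecreasing along rays from $\theta_0$. This gives the bound.

For $b=(-1,\theta)$, the difference is $E[\tau\int\bar\rho(v)(1\{v>v_0\}-1\{v<w'\theta\})dv]$. The integrand is nonnegative, and it equals $|\bar\rho|$ on at least one of the two half-lines with endpoint $v_0$. So for $a>0$ the difference is at least
\[
E\big[\tau\min\{L(a),L(-a)\}\big]\ge a^2E[\tau\bar\kappa]/2-Ca^{r+1}.
\]
Since $\bar\kappa\ge0$, C2 and C4 give $E[\tau\bar\kappa]\ge B^{-3}$. A small fixed $a$ completes the proof.
\end{proof}

We use the following maximal inequality (Pollard (1990, Section 7); compare van der Vaart and Wellner (1996, Theorem 2.14.1)). Let $X_1,\dots,X_N$ be independent, and let $\mathcal F$ have envelope $F$. Suppose that, for every finitely supported $Q$ and every $\epsilon\in(0,1)$, the class $\mathcal F$ is covered by $(C_0/\epsilon)^{C_0}$ balls of $L_2(Q)$ radius $\epsilon\|F\|_{L_2(Q)}$. Then, with $C$ depending only on $C_0$,
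\begin{equation}
E\sup_{f\in\mathcal F}\Big|\sum_i\{f(X_i)-Ef(X_i)\}\Big|\le C\Big(\sum_iEF(X_i)^2\Big)^{1/2}. \label{maxineq}
\end{equation}
Half-spaces form a Vapnik--\v Cervonenkis class. The covering condition therefore holds for any class of functions $m\cdot(1_H-1_{H_0})$, where $H$ ranges over half-spaces, the set $H_0$ and the function $m$ are fixed, and the envelope is $|m|$. Our classes are jointly Borel in the observation and a Euclidean parameter, so the usual measurability requirements are met.

\begin{lemma}\label{l2}
Under Assumptions \ref{a1} and \ref{a2}, $\sup_{b\in\Theta}|S_N(b)-S(b)|=O_p(N^{-1/2}+\varepsilon_N)$. Moreover, for every $\U$-measurable $\theta^*$ and every $a>0$,
\begin{equation}
E\Big[\sup_{\|\theta-\theta^*\|\le a}\big|(S_N-M_N)(\theta)-(S_N-M_N)(\theta^*)\big|\ \Big|\ \U\Big]\lesssim\sqrt{a(1+e_N)/N}. \label{modulus}
\end{equation}
\end{lemma}

\begin{proof}
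Let $S_N^G$ and $M_N^G$ be the criteria with $\widehat G_i=G(x_i)$. By \eqref{maxineq} with envelope one, each of $S_N-M_N$, $S_N^G-M_N^G$ and $S_N^G-S$ is uniformly $O_p(N^{-1/2})$. For the first two the inequality is applied conditionally on $\U$. Since $|\rho_i|\le B$ and $\Upsilon$ is bounded,
\[
|M_N-M_N^G|\lesssim N^{-1}\sum_i\tau_i\|\delta_i\|\le e_N .
\]
This proves the first claim.

The increments in \eqref{modulus} have the form just described, with envelope
\begin{equation}
F_i=\tau_i1\{|z_{1i}+\widehat w_i'\theta^*|\le a\|\widehat w_i\|\}. \label{envelope}
\end{equation}
By C3, $E[F_i^2|\U]\le4Ba\tau_i\|\widehat w_i\|$. Apply \eqref{maxineq} conditionally.
\end{proof}

\begin{lemma}\label{l3}
Let Assumptions \ref{a1} and \ref{a2} hold. There are $\U$-measurable variables $H_N=O_p(N^{-1/2}+\varepsilon_N^{r-1})$ such that, for all $\theta\in\Upsilon$,
\begin{equation}
\|\nabla^2M_N(\theta)+V\|\le C\|\theta-\theta_0\|^{r-1}+H_N. \label{hessian}
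\end{equation}
There are also a closed ball $\mathcal B\subset\Upsilon$ of fixed radius about $\theta_0$, events $E_N\in\U$ with $P(E_N)\to1$, and $\U$-measurable points $\theta_N$ with the following properties. On $E_N$, we have $e_N\le1$, $\nabla M_N(\theta_N)=0$ and
\begin{equation}
M_N(\theta)-M_N(\theta_N)\le-\|\theta-\theta_N\|^2/(4B)\qquad\text{for }\theta\in\mathcal B. \label{concave}
\end{equation}
Furthermore,
\begin{equation}
\theta_N-\theta_0=V^{-1}D_N+O_p(N^{-1/2}+\varepsilon_N^r). \label{center}
\end{equation}
\end{lemma}

\begin{proof}
We have $M_N(\theta)=N^{-1}\sum_i\tau_i\int_{-\widehat w_i'\theta}^\infty\rho_i(v)dv$. Thus
\[
\nabla M_N(\theta)=\frac1N\sum_i\tau_i\rho_i(-\widehat w_i'\theta)\widehat w_i,\qquad
\nabla^2M_N(\theta)=-\frac1N\sum_i\tau_i\dot\rho_i(-\widehat w_i'\theta)\widehat w_i\widehat w_i'.
\]
When $\tau_i=1$, C1--C3 give
\[
\|\dot\rho_i(-\widehat w_i'\theta)\widehat w_i\widehat w_i'-\kappa_iw_iw_i'\|\lesssim\|\delta_i\|^{r-1}+\|\delta_i\|^2+\|\theta-\theta_0\|^{r-1}.
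\]
Also $N^{-1}\sum_i\tau_i\kappa_iw_iw_i'=V+O_p(N^{-1/2})$, and $N^{-1}\sum_i\tau_i\|\delta_i\|^a\le e_N^a$ for $0<a\le2$. This proves \eqref{hessian}.

Next, $-\widehat w_i'\theta_0=v_i-\beta_2'\delta_i$. When $\tau_i=1$,
\begin{align*}
\rho_i(-\widehat w_i'\theta_0)\widehat w_i-\rho_i(v_i)w_i-A_i\delta_i
={}&\big[\rho_i(v_i-\beta_2'\delta_i)-\rho_i(v_i)+\kappa_i\beta_2'\delta_i\big]w_i\\
&+\big[\rho_i(v_i-\beta_2'\delta_i)-\rho_i(v_i)\big]\Pi\delta_i .
\end{align*}
The first term on the right is $O(\|\delta_i\|^r)$. The second is $O(\min\{1,\|\delta_i\|\}\|\delta_i\|)$, which is also $O(\|\delta_i\|^r)$. The vectors $\tau_i\rho_i(v_i)w_i$ are bounded and i.i.d., and they have mean zero by Lemma \ref{l1}. Hence
\begin{equation}
\nabla M_N(\theta_0)=D_N+O_p(N^{-1/2}+\varepsilon_N^r)=O_p(N^{-1/2}+\varepsilon_N). \label{gradient}
\end{equation}

Choose the radius $c_0\le1/B$ of $\mathcal B$ so that $Cc_0^{r-1}\le1/(4B)$ in \eqref{hessian}. Let $E_N$ be the event that $e_N\le1$, $H_N\le1/(4B)$ and $\|\nabla M_N(\theta_0)\|\le c_0/(8B)$. On $E_N$ we have $\nabla^2M_N\preceq-I/(2B)$ throughout $\mathcal B$. Let $\theta_N$ be the unique maximizer of $M_N$ over $\mathcal B$ on this event, and put $\theta_N=\theta_0$ otherwise.

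On $E_N$, the inequality $M_N(\theta_N)\ge M_N(\theta_0)$ implies
\[
\|\theta_N-\theta_0\|\le4B\|\nabla M_N(\theta_0)\|\le c_0/2 .
\]
So $\theta_N$ is interior, the gradient vanishes there, and \eqref{concave} follows. Finally, \eqref{hessian} and \eqref{gradient} yield
\[
0=\nabla M_N(\theta_0)-V(\theta_N-\theta_0)+O_p\big((N^{-1/2}+\varepsilon_N)^r\big),
\]
which gives \eqref{center}.
\end{proof}

\begin{proof}[Proof of Theorem \ref{t1}]
Define
\begin{equation}
\xi_N\equiv N^{1/3}(\widehat\theta-\theta_N). \label{xiN}
\end{equation}
By Lemmas \ref{l1} and \ref{l2}, the event $\Omega_N=\{\widehat\beta_{1,1}=1,\ \widehat\theta\in\mathcal B\}$ has probability tending to one.

Put $a_l=2^lN^{-1/3}$. Suppose that $E_N\cap\Omega_N$ occurs and $a_l/2<\|\widehat\theta-\theta_N\|\le a_l$. Since $S_N(\widehat\theta)\ge S_N(\theta_N)$, inequality \eqref{concave} shows that the supremum in \eqref{modulus}, with $\theta^*=\theta_N$ and $a=a_l$, is at least $a_l^2/(16B)$. By Markov's inequality, this has conditional probability $O(2^{-3l/2})$. Summing over $l>m$ gives, on $E_N$,
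\begin{equation}
P(\|\xi_N\|>2^m|\U)\le P(\Omega_N^c|\U)+C2^{-3m/2}. \label{tight}
\end{equation}
So $\xi_N=O_p(1)$, and \eqref{center} gives \eqref{expansion}. Every bound used depends on the distribution only through the stated constants, which proves the last assertion.
\end{proof}

\section{Proof of the Asymptotic Distribution}

We need a special case of Theorem 2.11.1 of van der Vaart and Wellner (1996). Let $Z_{N1},\dots,Z_{NN}$ be independent processes on a Euclidean ball. Their centered sum is asymptotically equicontinuous under three conditions:
\begin{itemize}
\item[(i)] the $|Z_{Ni}|$ are bounded by a constant that tends to zero;
\item[(ii)] $\sum_iE[Z_{Ni}(h)-Z_{Ni}(\bar h)]^2\le C\|h-\bar h\|$;
\item[(iii)] $\int_0^{a_N}\sqrt{\log\mathcal N_N(\epsilon)}\,d\epsilon\to0$ in probability whenever $a_N\downarrow0$.
\end{itemize}
Here $\mathcal N_N$ is the covering number for the random semimetric $(\sum_i[Z_{Ni}(h)-Z_{Ni}(\bar h)]^2)^{1/2}$.

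We also use their argmax theorem, Theorem 3.2.2. If processes converge weakly, uniformly on compact sets, to a continuous process with a unique maximizer, then any tight sequence of their maximizers converges weakly to that maximizer.

\begin{lemma}\label{l4}
Under Assumption \ref{a1}, $Z$ almost surely has a unique maximizer.
\end{lemma}

\begin{proof}
Lemmas 2.5 and 2.6 of Kim and Pollard (1990) give this conclusion when $V$ is positive definite, the covariance of $W$ is positively homogeneous of degree one, and the increments of $W$ have positive variance. Only the last condition needs proof. If $g(v|U)=0$, then $\dot g(v|U)=0$ because $g\ge0$. Since $|\rho|\le g$, it follows that $\dot\rho(v|U)=0$. Thus $\Sigma(h)=0$ implies $h'Vh=0$, and so $h=0$.
\end{proof}

\begin{proof}[Proof of Theorem \ref{t2}]
(a) Every subsequence has a further subsequence along which the following hold almost surely. The events $E_N$ eventually occur. The quantities $e_N$, $H_N$, $\theta_N-\theta_0$ and $P(\Omega_N^c|\U)$ tend to zero. Finally,
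\begin{equation}
N^{-1}\sum_i\tau_ig_i(v_i)|w_i'h|\longrightarrow\Sigma(h)\qquad\text{for all }h, \label{lln}
\end{equation}
by the law of large numbers and Lipschitz continuity in $h$. Fix such a realization and work under the conditional distributions given $\U$. It suffices to show that $\xi_N$ converges weakly to $\xi$.

Let $Z_N(h)\equiv N^{2/3}[S_N(\theta_N+N^{-1/3}h)-S_N(\theta_N)]$. Then $Z_N=\sum_iZ_{Ni}$, where
\[
Z_{Ni}(h)=N^{-1/3}\tau_i(2d_i-1)\big[1\{z_{1i}+\widehat w_i'(\theta_N+N^{-1/3}h)>0\}-1\{z_{1i}+\widehat w_i'\theta_N>0\}\big].
\]
Restrict $h$ to a ball of radius $R$. Since $\nabla M_N(\theta_N)=0$, \eqref{hessian} gives $EZ_N(h)\to-h'Vh/2$ uniformly.

We have $E[Z_{Ni}(h)-Z_{Ni}(\bar h)]^2=N^{-2/3}\tau_i\int_{I_i}g_i$, where $I_i$ is an interval of length $N^{-1/3}|\widehat w_i'(h-\bar h)|$. This proves (ii). When $\tau_i=1$, every point of $I_i$ lies within $C\|\delta_i\|+o(1)$ of $v_i$, uniformly in $i$. As $g_i$ is bounded and Lipschitz,
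\[
\Big|\sum_iE[Z_{Ni}(h)-Z_{Ni}(\bar h)]^2-\frac1N\sum_i\tau_ig_i(v_i)|w_i'(h-\bar h)|\Big|\le C(e_N+e_N^2)+o(1).
\]
Moreover $|EZ_{Ni}(h)|\le CN^{-2/3}\tau_i\|\widehat w_i\|$, so
\begin{equation}
\sum_i[EZ_{Ni}(h)]^2=O(N^{-1/3}). \label{means}
\end{equation}
By \eqref{lln} and polarization, the covariance of $Z_N$ converges to that of $W$. Since $|Z_{Ni}|\le N^{-1/3}$, condition (i) holds, and Lindeberg's theorem gives convergence of the finite-dimensional distributions.

For (iii), take the envelope \eqref{envelope} with $\theta^*=\theta_N$ and $a=RN^{-1/3}$. Then $\Phi_N^2\equiv N^{-2/3}\sum_iF_i^2$ has bounded expectation. The covering bound for half-spaces gives $\mathcal N_N(\epsilon)\le\max\{1,(C_0\Phi_N/\epsilon)^{C_0}\}$, which implies (iii).

Hence $Z_N$ converges weakly to $Z$ on compact sets. With probability tending to one, $\xi_N$ maximizes $Z_N$ over $N^{1/3}(\Upsilon-\theta_N)$, and this set eventually contains any given compact set. The sequence $\xi_N$ is tight by \eqref{tight}. Lemma \ref{l4} and the argmax theorem prove (a).

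\medskip
(b) Taking $\widehat G_i=G(x_i)$ in \eqref{expansion} and (a) shows that $N^{1/3}(\widehat\theta_G-\theta_0)$ converges weakly to $\xi$. Put $T_N=N^{1/3}V^{-1}D_N$. By \eqref{expansion},
\[
N^{1/3}(\widehat\theta-\theta_0)=\xi_N+T_N+o_p(1),
\]
which proves sufficiency. Since $T_N$ is $\U$-measurable, (a) gives
\[
Ee^{\mathrm iu'(\xi_N+T_N)}=Ee^{\mathrm iu'\xi}\,Ee^{\mathrm iu'T_N}+o(1).
\]
The characteristic function of $\xi$ is nonzero near the origin. So the oracle property forces $Ee^{\mathrm iu'T_N}\to1$ for all $u$ near the origin, and this implies $T_N\to0$ in probability.

\medskip
(c) Let $\theta_N^G$, $Z_{Ni}^G$ and $Z_N^G$ denote the objects above for $\widehat G_i=G(x_i)$. By \eqref{center}, both $N^{1/3}(\theta_N-\theta_0)$ and $N^{1/3}(\theta_N^G-\theta_0)$ are $o_p(1)$. Choose the subsequence in (a) to serve for both estimators. Require also that these two limits, and \eqref{far} for all integers $C$, hold almost surely along it.

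Fix $h$ and $\bar h$. The variable $Z_{Ni}^G(\bar h)$ vanishes unless $|z_{1i}-v_i|\le CN^{-1/3}$. If $\|\delta_i\|\le1$, then $Z_{Ni}(h)$ vanishes unless $|z_{1i}-v_i+\beta_2'\delta_i|\le CN^{-1/3}$. Therefore
\[
\sum_iE|Z_{Ni}(h)Z_{Ni}^G(\bar h)|\le\frac{C'}N\sum_i\tau_i\big[1\{|\beta_2'\delta_i|\le2CN^{-1/3}\}+1\{\|\delta_i\|>1\}\big]\longrightarrow0.
\]
With \eqref{means}, this shows that the cross-covariances vanish in the limit. By Lindeberg's theorem and the equicontinuity already proved, $(Z_N,Z_N^G)$ converges to a pair of independent copies of $Z$. Now apply the argmax theorem to $(h,\bar h)\mapsto Z_N(h)+Z_N^G(\bar h)$.
\end{proof}

\section{Proof of the Oracle Property for Particular First Stages}

Put $\bar\varepsilon=K^{-s/q}$ for the series first stage and $\bar\varepsilon=\bar\varepsilon_N$ for the adjusted learner.

\begin{lemma}\label{l5}
Under the conditions of either part of Theorem \ref{t3},
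\[
e_N=O_p\big(\sqrt{K/n}+\bar\varepsilon\big),\qquad D_N=O_p\big(n^{-1/2}+K/n+\bar\varepsilon^2+\bar\varepsilon K^{-t/q}\big).
\]
\end{lemma}

\begin{proof}
By linearity we may fix $j$, one component of $y$, and one entry $a_i$ of $A_i$. In this proof $y$ is that component, and $\delta_i$ is $\tau_i$ times the error in estimating $G_j(x_i)$. Let $\Pn$ denote the average over the first-stage sample. Put $\chi_i=\tau_i1\{d_i=j\}$ and $u_i=\chi_i(y_i-G_j(x_i))$.

\emph{Step 1: the design.} Rescale one polynomial basis to each cube to obtain a basis $\phi(x)$ of $\mathcal S_K$ that is orthonormal for Lebesgue measure. Set $\phi=0$ off $\mathcal X$. Then $\|\phi(x)\|^2\lesssim K$. By C7, the eigenvalues of $E[\chi\phi\phi']$ and $E[\phi\phi']$ are bounded above and away from zero.

The sample versions of these matrices are block diagonal, with $K$ blocks of fixed size. Each entry is an average of variables with size and variance $O(K)$. By Bernstein's inequality and a union bound, the eigenvalues of $\widehat Q\equiv\Pn[\chi\phi\phi']$ and $\Pn[\phi\phi']$ are bounded above and away from zero with probability $1-O(Ke^{-cn/K})\to1$. We work on this event, which is determined by the $(x_i,d_i)$.

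\emph{Step 2: the mean square error in the first-stage sample.} For the adjusted learner, let $R_i=\tau_i(G_j(x_i)-\check G_{j,i})$. The series estimator coincides with the adjusted learner whose initial prediction is any fixed element of $\mathcal S_K$. We take this element to be the piecewise Taylor polynomial of $G_j$, so that $|R_i|\lesssim K^{-s/q}$. In both cases $\Pn R^2=O_p(\bar\varepsilon^2)$. For the learner, this follows from Markov's inequality in each fold, conditionally on the other folds. Now
\[
\delta_i=\phi(x_i)'(\gamma_u+\gamma_R)-R_i,\qquad\gamma_u\equiv\widehat Q^{-1}\Pn[\phi u],\qquad\gamma_R\equiv\widehat Q^{-1}\Pn[\chi\phi R].
\]
Given the $(x_i,d_i)$, the vector $\gamma_u$ has mean zero and variance at most $Bn^{-1}\widehat Q^{-1}$. Since least squares is a projection, $\gamma_R'\widehat Q\gamma_R\le\Pn R^2$. Thus
\begin{equation}
\|\gamma_u\|=O_p(\sqrt{K/n}),\qquad\|\gamma_R\|=O_p(\bar\varepsilon), \label{coef}
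\end{equation}
and $\Pn\delta^2=O_p(K/n+\bar\varepsilon^2)$.

\emph{Step 3: the weighted average in the first-stage sample.} By Lemma \ref{l1},
\[
E[A_i|x_i]=-\tau_i\pi_j(x_i)\alpha_j(x_i)\beta_2' .
\]
So $E[a|x]=\tau\pi_j\alpha$, where $\alpha$ is a bounded constant times a component of $\alpha_j$. Choose $\alpha_K\in\mathcal S_K$ with $\sup_{\mathcal X}|\alpha-\alpha_K|\lesssim K^{-t/q}$, taking $\alpha_K=0$ if $t=0$. The variables $\eta_i\equiv a_i-\chi_i\alpha_K(x_i)$ are bounded and i.i.d., and $|E[\eta|x]|\lesssim\tau K^{-t/q}$.

The normal equations give
\[
\Pn[\chi\alpha_K\delta]=\Pn[\alpha_Ku]=O_p(n^{-1/2}).
\]
It remains to bound $\Pn[\eta\delta]$. Let $\widehat\mu=\Pn[\eta\phi]$ and $\mu=E[\eta\phi]$. Then $\|\widehat\mu-\mu\|=O_p(\sqrt{K/n})$, and Bessel's inequality gives $\|\mu\|\lesssim K^{-t/q}$. Decompose
\[
\Pn[\eta\delta]=(\widehat\mu-\mu)'(\gamma_u+\gamma_R)+\mu'\gamma_u+\mu'\gamma_R-\Pn[\eta R].
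\]
By \eqref{coef}, the first term is $O_p(K/n+\bar\varepsilon^2)$ and the third is $O_p(\bar\varepsilon K^{-t/q})$. The conditional variance of $\gamma_u$ shows that the second is $O_p(n^{-1/2})$. In the fourth, the summands in a fold are i.i.d.\ given the other folds, with mean $O_p(\bar\varepsilon K^{-t/q})$ and variance $O_p(\bar\varepsilon^2)$. For the series estimator the same holds without conditioning. So the fourth term is $O_p(\bar\varepsilon K^{-t/q}+n^{-1/2})$. This proves the stated bound for $\Pn[a\delta]$ and completes case (I).

\emph{Step 4: a separate sample.} In case (II), the error function is $\delta=\phi'(\gamma_u+\gamma_R)-R$ with $R$ non-stochastic. Let $\mathbb P_N^*$ average over the second-stage sample. Conditionally on the first-stage sample, Markov's inequality and \eqref{coef} give $\mathbb P_N^*\delta^2=O_p(K/n+\bar\varepsilon^2)$. Also
\[
\|(\mathbb P_N^*-\Pn)[a\phi]\|=O_p(\sqrt{K/n}),\qquad(\mathbb P_N^*-\Pn)[aR]=O_p(n^{-1/2}).
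\]
Hence $(\mathbb P_N^*-\Pn)[a\delta]=O_p(n^{-1/2}+K/n+\bar\varepsilon^2)$, and Step 3 finishes the proof.
\end{proof}

\begin{proof}[Proof of Theorem \ref{t3}]
Condition C5 holds by construction, and C6 holds by Lemma \ref{l5}. Substituting the lemma in \eqref{expansion} and using $r\le2$, we obtain
\[
\widehat\theta-\theta_0=N^{-1/3}\xi_N+O_p\big(n^{-1/2}+(K/n)^{r/2}+\bar\varepsilon^{\,r}+\bar\varepsilon K^{-t/q}\big).
\]
This gives both expansions. For the series estimator, all bounds hold along arbitrary sequences of distributions with the same constants, and hence uniformly.

With the choice of $K$ in (a), the remainder is $O_p(n^{-1/2}+n^{-r\nu/(rq+2\nu)})$. The last exponent exceeds $1/3$ exactly when $\nu>rq/(3r-2)$. With the choice in (b), $K/N\asymp K^{-2t/q}=o(N^{-1/3})$. Under the stated conditions the remainder is therefore $o_p(N^{-1/3})$ in each case, and Theorem \ref{t2}(a) gives the oracle property.
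\end{proof}

\section{Proof of the Lower Bound}

We add to a logit model a small oscillation that moves the point at which the choice probability equals one half. The two hypotheses give the oscillation opposite signs, which amounts to shifting its phase by $\pi$. The phase is tied to $G(x)$, and the period is shorter than the accuracy with which $G(x)$ can be learned. The sign is then undetectable.

We first take $k=p=1$, and $N$ is large throughout. Fix an integer $L$ with $L(r-1)s/(2s+q)>1$. Set
\[
J=\lceil N^{1/(2s+q)}\rceil,\qquad\lambda=J^{-s},\qquad\omega=(20\cdot2^qL)^{1/2}\lambda^{-1}\log N,\qquad\Delta=\omega^{-r}.
\]
Then $NJ^{-q}\le\lambda^{-2}$, $\Delta\le\lambda^r$ and $\omega\Delta\to0$. Also $\Delta\asymp N^{-rs/(2s+q)}(\log N)^{-r}$.

Choose a smooth $\psi\ge0$, supported in $(-1,1)^q$, whose integer translates sum to one. Put $\psi_m(x)=\psi(Jx-m)$ for $m\in\{0,\dots,J\}^q$. On $\mathcal X$ these functions sum to one, and at most $2^q$ of them are positive at any point. With $x_1$ the first coordinate of $x$, a coefficient vector $\gamma$ defines
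\[
G(x)=x_1+\sum_m\gamma_m\psi_m(x).
\]
Let $\Lambda$ be smooth, with values in $[0,1]$, equal to one on $[-2,2]$ and to zero off $[-3,3]$. Let $\varphi$ be the standard normal density. Define
\[
\varpi=\lambda\Delta\int\Lambda,\qquad\rho_0(v)=\frac{\varphi(v-1)-\varphi(v+1)}2,\qquad a(v)=\frac{(1-\varpi)\rho_0(\Delta v)}{\cos(\omega\Delta v)}\quad(|v|\le2).
\]
The function $\rho_0$ is odd, and $|\dot\rho_0|\le\dot\rho_0(0)=\varphi(1)<1/4$. Hence $|a|\le\Delta$. Each derivative of $a$ is $O(\Delta)$.

For $\varsigma\in\{-1,1\}$, define the distribution $P_\gamma^\varsigma$ as follows. The vector $x$ is uniform on $\mathcal X$. Given $x$, the pair $(z_1,d)$ has density
\begin{equation}
\begin{split}
f_j^\varsigma(v|x)={}&\frac{1-\varpi}2\,\varphi\big(v+G(x)-(2j-1)\big)\\
&+\frac12\Lambda\Big(\frac{v+x_1}\lambda\Big)\Big[\Delta-\varsigma(2j-1)a(v)\cos\big(\omega(v+G(x))\big)\Big].
\end{split}\label{hard}
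\end{equation}
Finally, $y$ equals $dG(x)$ plus an independent standard normal error, so that $G_1=G$ and $G_0=0$. The second term of \eqref{hard} is nonnegative, is supported in $|v|<2$, and has total mass $\varpi$. So $P_\gamma^\varsigma$ is a probability distribution for every $\gamma$.

\begin{lemma}\label{l6}
For all sufficiently large $B$ and $N$, if $\max_m|\gamma_m|\le\lambda$, then $P_\gamma^\varsigma$ belongs to $\mathcal P$ and has coefficient $\beta_2=\beta^\varsigma\equiv1/(1-\varsigma\Delta)$.
\end{lemma}

\begin{proof}
We use an elementary consequence of the mean value theorem. Suppose that $T\ge1$ and that the derivatives of order $l$ of a function on a convex set are $O(cT^l)$ for $0\le l\le\lceil\sigma\rceil$. Then its H\"older norm of order $\sigma$ is $O(cT^\sigma)$.

\emph{Smoothness of $G$ and $f_j^\varsigma$.} We have $|G-x_1|\le\lambda$, and the derivatives of order $l$ of $G-x_1$ are $O(\lambda J^l)$. So $G$ has bounded H\"older norm of order $s$. The $l$th derivative in $v$ of the second term of \eqref{hard} is $O(\Delta\omega^l)$. That term therefore has bounded H\"older norm of order $r$. It also tends to zero uniformly, together with its first derivative.

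\emph{The choice model.} Put $v^*=-\beta^\varsigma G(x)$. Then $|v^*|<2$ and $v^*+G(x)=\varsigma\Delta v^*$. Hence $|v^*+x_1|\le2\Delta+\lambda<2\lambda$, so the cutoff equals one near $v^*$. It follows that
\[
(f_1^\varsigma-f_0^\varsigma)(v^*|x)=\varsigma(1-\varpi)\rho_0(\Delta v^*)-\varsigma a(v^*)\cos(\omega\Delta v^*)=0 .
\]
Let $F(v,x)=f_1^\varsigma/(f_0^\varsigma+f_1^\varsigma)$ be the choice probability. For $|v|\ge2$ it equals $1/(1+e^{-2(v+G(x))})$. On $[-2,2]$, it and its derivative differ from this logistic function and its derivative by $o(1)$. So $F(\cdot,x)$ is a continuous, strictly increasing distribution function with $F(v^*,x)=1/2$. Give $\varepsilon$ the conditional distribution function $e\mapsto F(e+v^*,x)$. Its median is zero, and $P(z_1+\beta^\varsigma G(x)>\varepsilon|z_1,x)=F(z_1,x)$. Thus \eqref{model}, C1 and C2 hold.

\emph{The weights.} Differentiating \eqref{hard} at $v^*$ gives
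\[
E[\kappa|x]=(1-\varpi)\dot\rho_0(\Delta v^*)-\varsigma\dot a(v^*)\cos(\omega\Delta v^*)+\omega a(v^*)\sin(\omega\Delta v^*).
\]
This is $\varphi(1)+o(1)$ uniformly. As a function of $v^*$, it has derivatives of each order bounded uniformly in $N$. As a function of $x$, it therefore has bounded H\"older norm of order $s$. Next,
\[
\pi_j(x)=\frac12-\frac{\varsigma(2j-1)\lambda}2\int\Lambda(u)\,a(\lambda u-x_1)\cos\big(\omega\lambda u+\omega(G(x)-x_1)\big)du .
\]
Since $\omega\lambda=O(\log N)$, the derivatives of order $l$ of $\pi_j-1/2$ are $O(\lambda\Delta(J\log N)^l)$. Its H\"older norm of order $s$ is thus $O(\Delta(\log N)^s)=o(1)$. So $\alpha_j=E[\kappa|x]G/\pi_j$ has bounded H\"older norm of order $s$, and C7--C9 hold.

Finally, $y$ is independent of $z_1$ given $(x,d)$, so $f_j(v|U)=1\{d=j\}f_j^\varsigma(v|x)/\pi_j(x)$. This gives C3. Condition C4 holds because $V=\varphi(1)/3+o(1)$.
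\end{proof}

Let the $\gamma_m$ be independent centered normal variables with variance $\lambda^2/(4\log N)$. Then
\begin{equation}
P\big(\max_m|\gamma_m|>\lambda\big)\le2(J+1)^qN^{-2}\longrightarrow0. \label{prior}
\end{equation}
Let $Q^\varsigma$ be the law of a sample of size $N$ from $P_\gamma^\varsigma$, averaged over $\gamma$.

\begin{lemma}\label{l7}
The total variation distance between $Q^{1}$ and $Q^{-1}$ tends to zero.
\end{lemma}

\begin{proof}
\emph{Step 1: a larger experiment.} Draw $\gamma$ and the $x_i$, and mark each index independently with probability $\varpi$. Draw $y_i^*=G(x_i)+u_i$ and $z_i^*=-G(x_i)+\bar u_i$, with independent standard normal errors. Let $\mathcal D$ consist of the marks and all $(x_i,y_i^*,z_i^*)$. The joint law of $(\gamma,\mathcal D)$ does not depend on $\varsigma$. For marked $i$, define the angle
\[
\vartheta_i=\omega G(x_i)+\pi1\{\varsigma=-1\}\pmod{2\pi}.
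\]
Now generate the observations. For unmarked $i$, let $d_i$ be a fair coin and put $z_{1i}=z_i^*+2d_i-1$. For marked $i$, draw $(z_{1i},d_i)$ from the density
\[
(v,j)\longmapsto\frac1{2\varpi}\Lambda\Big(\frac{v+x_{1i}}\lambda\Big)\big[\Delta-(2j-1)a(v)\cos(\omega v+\vartheta_i)\big].
\]
Set $y_i=y_i^*$ if $d_i=1$, and let $y_i$ be a fresh standard normal variable otherwise.

The resulting sample has law $Q^\varsigma$. It is produced from $\mathcal D$ and the angles by a rule that involves neither $\varsigma$ nor $\gamma$. It therefore suffices to compare the two conditional laws of the angles given $\mathcal D$.

\emph{Step 2: marked observations form small clusters.} Link two marked indices if some $\psi_m$ is positive at both design points, and call the connected components clusters. Linked points are within $2/J$ of each other in the maximum norm. So a cluster with more than $L$ members contains a point with $L$ other marked points within distance $2L/J$. Since $N\varpi J^{-q}\le6\lambda^{r-1}$, such a cluster exists with probability at most
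\[
N\big[N\varpi(4L/J)^q\big]^L=O(N\lambda^{L(r-1)})=o(1).
\]
Also, $\sum_i\psi_m(x_i)$ is bounded by a binomial variable with mean at most $2^q\lambda^{-2}$. By Chernoff's inequality and a union bound, with probability tending to one,
\begin{equation}
\max_m\sum_i\psi_m(x_i)\le2^{q+1}\lambda^{-2}. \label{counts}
\end{equation}
Let $\mathcal E$ be the event that \eqref{counts} holds and every cluster has at most $L$ members. It is determined by $\mathcal D$.

\emph{Step 3: the remaining uncertainty about $G$.} Let $\Psi_i=(\psi_m(x_i))_m$. Given $\mathcal D$, the vector $\gamma$ is normal with covariance $\Gamma$, where
\[
\Gamma^{-1}=4\lambda^{-2}(\log N)I+2\sum_i\Psi_i\Psi_i'.
\]
The matrix $\sum_i\Psi_i\Psi_i'$ is symmetric with nonnegative entries, and its row sums are $\sum_i\psi_m(x_i)$. So \eqref{counts} bounds its norm, and $\Gamma\succeq\lambda^2I/(5\log N)$ on $\mathcal E$.

For a cluster $\mathcal C$, let $1_{\mathcal C}$ be the indicator vector of the set of $m$ such that $\psi_m(x_i)>0$ for some $i\in\mathcal C$. These sets are disjoint, and on $\mathcal E$ each has at most $2^qL$ elements. Hence
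\[
\Gamma\succeq\sigma^2\sum_{\mathcal C}1_{\mathcal C}1_{\mathcal C}',\qquad\sigma^2\equiv\frac{\lambda^2}{5\cdot2^qL\log N}.
\]
Given $\mathcal D$, on $\mathcal E$ we may therefore represent $\gamma$ as $\gamma^0+\sigma\sum_{\mathcal C}\zeta_{\mathcal C}1_{\mathcal C}$. Here $\gamma^0$ is normal, and the $\zeta_{\mathcal C}$ are standard normal variables, independent of each other and of $\gamma^0$. Because the $\psi_m$ sum to one,
\[
G(x_i)=x_{1i}+\Psi_i'\gamma^0+\sigma\zeta_{\mathcal C}\qquad\text{for }i\in\mathcal C.
\]

\emph{Step 4: the phase is almost uniform.} Given $(\mathcal D,\gamma^0)$, the angles are a fixed function of the independent variables $\omega\sigma\zeta_{\mathcal C}+\pi1\{\varsigma=-1\}$, taken modulo $2\pi$. We have $\omega^2\sigma^2=4\log N$. So $\omega\sigma\zeta_{\mathcal C}$ modulo $2\pi$ has density
\[
\frac1{2\pi}\Big(1+2\sum_{l\ge1}N^{-2l^2}\cos(l\vartheta)\Big)=\frac1{2\pi}+O(N^{-2}).
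\]
A rotation by $\pi$ changes this law by $O(N^{-2})$ in total variation. There are at most $N$ clusters. The distance between $Q^1$ and $Q^{-1}$ is thus at most $P(\mathcal E^c)+O(N^{-1})$, which tends to zero.
\end{proof}

\begin{proof}[Proof of Theorem \ref{t4}]
The two values of $\beta^\varsigma$ differ by more than $2\Delta$. So for any estimator the two events $\{|T_N-\beta^\varsigma|<\Delta\}$ are disjoint. By Lemma \ref{l7},
\[
\sum_{\varsigma=\pm1}Q^\varsigma\big(|T_N-\beta^\varsigma|\ge\Delta\big)\ge1-o(1),
\]
uniformly in $T_N$. By \eqref{prior} and Lemma \ref{l6}, each summand is at most $\sup_{P\in\mathcal P}P(|T_N-\beta_{2,1}|\ge\Delta)+o(1)$. This proves the theorem for $k=p=1$.

For general $k$ and $p$, append a vector $\widetilde z$ of independent random signs and the outcomes $d\cdot x_1^l$, $l=2,\dots,p$, all with coefficient zero. These variables carry no further information about $(\varsigma,\gamma)$. The matrix $V$ converges to $\varphi(1)$ times the second moment matrix of $(\widetilde z,x_1,\dots,x_1^p)$, which is positive definite. The rest of Lemma \ref{l6} is unchanged, and the same argument applies.
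\end{proof}

\section*{References}
\begingroup\small
\setlength{\parindent}{0pt}\setlength{\parskip}{3pt}

Ahn, H. and C. F. Manski (1993). Distribution theory for the analysis of binary choice under uncertainty with nonparametric estimation of expectations. \emph{Journal of Econometrics} 56, 291--321.

Cattaneo, M. D., M. Jansson and X. Ma (2019). Two-step estimation and inference with possibly many included covariates. \emph{Review of Economic Studies} 86, 1095--1122.

Chen, L.-Y., S. Lee and M. J. Sung (2013). Maximum score estimation of preference parameters for a binary choice model under uncertainty. arXiv:1304.5747. We refer to the version dated 1 December 2013. Published in revised form as: Maximum score estimation with nonparametrically generated regressors, \emph{Econometrics Journal} 17 (2014), 271--300.

Chernozhukov, V., D. Chetverikov, M. Demirer, E. Duflo, C. Hansen, W. Newey and J. Robins (2018). Double/debiased machine learning for treatment and structural parameters. \emph{Econometrics Journal} 21, C1--C68.

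Delsol, L. and I. Van Keilegom (2020). Semiparametric M-estimation with non-smooth criterion functions. \emph{Annals of the Institute of Statistical Mathematics} 72, 577--605.

Gao, W. Y. and S. Xu (2022). Two-stage maximum score estimator. arXiv:2009.02854.

Kim, J. and D. Pollard (1990). Cube root asymptotics. \emph{Annals of Statistics} 18, 191--219.

Lee, S., Y. Liao, M. H. Seo and Y. Shin (2021). Factor-driven two-regime regression. \emph{Annals of Statistics} 49, 1656--1678.

Lepski, O., A. Nemirovski and V. Spokoiny (1999). On estimation of the $L_r$ norm of a regression function. \emph{Probability Theory and Related Fields} 113, 221--253.

Mallik, A., M. Banerjee and G. Michailidis (2014). M-estimation in multistage sampling procedures. arXiv:1401.1403.

Manski, C. F. (1975). Maximum score estimation of the stochastic utility model of choice. \emph{Journal of Econometrics} 3, 205--228.

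Manski, C. F. (1985). Semiparametric analysis of discrete response: asymptotic properties of the maximum score estimator. \emph{Journal of Econometrics} 27, 313--333.

Newey, W. K. (1994). The asymptotic variance of semiparametric estimators. \emph{Econometrica} 62, 1349--1382.

Newey, W. K. and J. M. Robins (2018). Cross-fitting and fast remainder rates for semiparametric estimation. arXiv:1801.09138.

Pollard, D. (1990). \emph{Empirical Processes: Theory and Applications}. Institute of Mathematical Statistics.

Robins, J., E. Tchetgen Tchetgen, L. Li and A. van der Vaart (2009). Semiparametric minimax rates. \emph{Electronic Journal of Statistics} 3, 1305--1321.

Seo, M. H. and T. Otsu (2018). Local M-estimation with discontinuous criterion for dependent and limited observations. \emph{Annals of Statistics} 46, 344--369.

Stone, C. J. (1982). Optimal global rates of convergence for nonparametric regression. \emph{Annals of Statistics} 10, 1040--1053.

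van der Laan, M. J. and D. Rubin (2006). Targeted maximum likelihood learning. \emph{International Journal of Biostatistics} 2, Article 11.

van der Vaart, A. W. and J. A. Wellner (1996). \emph{Weak Convergence and Empirical Processes}. Springer.

\endgroup
\end{document}
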